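\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Sub-Gaussian Size of $\relu$ Networks:\\ Chaining Convex Hulls through Maximum Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaining bounds the fluctuation of the empirical norm on a class of networks by the Talagrand-functional $\gamma_2$ of the class in the Sub-Gaussian metric. Shallow networks are convex combinations of neurons. In a Hilbert space, taking convex combinations changes $\gamma_2$ only by a constant factor. We determine what happens in other norms.

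For $\relu$ networks with $n$ neurons, $d$ Gaussian inputs and total weight one, we show that the Sub-Gaussian functional has the exact order $\sqrt{d\ln(2n)}$ whenever $n$ is polynomial in $d$. The previous bound was $\sqrt{dn}$, and the order in $L^2$ is $\sqrt d$. The upper bound holds for all Lipschitz activations and all normally concentrated inputs. Its proof yields the convex hull theorem $\gamma_{2,2}(\conv T)\lesssim\gamma_2(T)$ in every Banach space of type $2$. Talagrand asked whether the stronger inequality $\gamma_2(\conv T)\lesssim\gamma_2(T)$ holds in $2$-smooth spaces. We show that it does not. In $L^p$ with $2<p<\infty$, the convex hull of $N$ points can increase $\gamma_2$ by the factor $(\ln N)^{1/2-1/p}$, and this exponent is exact.
\end{abstract}

\section{Introduction}

In regression with an unbounded loss, one way to guarantee generalization is to show that the empirical norm is close to the population norm on the whole hypothesis class. Chaining reduces this task to a geometric one, namely to estimate the Talagrand-functional $\gamma_2$ of the class in the Sub-Gaussian metric \cite{Dir15,Men16}. Goe{\ss}mann and Kutyniok \cite{GK20} took this route to their Neural Restricted Isometry Property. Their central estimate concerns sums of $n$ $\relu$ neurons with weights of norm at most $c_w$ and Gaussian inputs in $\rr^d$. It bounds the functional by a multiple of $n^{3/2}c_w\sqrt d$. They proposed extensions to other activations, other input distributions and deep networks.

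Finding the true order of this functional leads to a basic question about chaining. A shallow network is, after scaling, a convex combination of signed neurons. In a Hilbert space, the majorizing measure theorem gives
\begin{align}\label{eq:hull}
\gamma_2(\conv T)\le C\gamma_2(T),
\end{align}
so in $L^2$ the class of networks is no larger than the class of single neurons. The proof of \eqref{eq:hull} passes through Gaussian processes and says nothing about other norms. Talagrand asked whether \eqref{eq:hull} holds in every $2$-smooth Banach space, with a constant depending on the space. He also asked whether at least $\gamma_2(\conv T)\le C\sqrt{\ln N}$ for $N$ points in the unit ball of such a space (see \cite[Section 2.4]{Tal14} and \cite[Section 2.11]{Tal21}). We are not aware of an earlier answer.

Existing work mostly treats one scale at a time. Maurey's sampling argument \cite{Pis81} bounds the covering numbers of convex hulls in spaces of type $2$, see also \cite{CKP99}. With Dudley's integral it gives $(\ln N)^{3/2}$ in Talagrand's second question. Covering numbers of networks have been studied in $L^2$ for fixed dimension \cite{SX24}, in empirical norms \cite{BFT17}, and in the uniform norm for fixed architectures \cite{DSX26}. Bounds on the Rademacher complexity \cite{GRS18} are free of the width, but the majorizing measure theorem converts them only into statements about $L^2$.

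In this work we show that \eqref{eq:hull} fails, both for $\relu$ neurons in the Sub-Gaussian norm and in $L^p$, and we prove the inequality that replaces it. Maurey's argument pays the full entropy of the dictionary at every scale. We sample instead from the distribution of maximal entropy that agrees with the previous approximation, and then the entropy is paid only once over all scales. Several ingredients are borrowed. Charging a sample by its relative entropy is the PAC-Bayesian argument of \cite{LS01}. Penalties that are minimized over shrinking balls and telescope appear in Talagrand's ellipsoid theorem \cite{Tal14} and in van Handel's interpolation method \cite{vH18}. We also use the unbiased multilevel estimator of \cite{RG15} and a chaining estimate of Boedihardjo \cite{Boe24}.

Section~\ref{sec:notation} fixes the setting. In Section~\ref{sec:networks} we state the sharp bound for shallow networks (Theorem~\ref{thm:shallow}) and a bound with additional logarithms for deep networks (Theorem~\ref{thm:deep}). Section~\ref{sec:hulls} contains the convex hull theorem (Theorem~\ref{thm:type}) and the negative answer to both of Talagrand's questions (Theorem~\ref{thm:Lp}). The maximum entropy construction is developed in Section~\ref{sec:entropy}, and Section~\ref{sec:conclusion} lists what remains open. Proofs that are not given in the main text are in the appendices.

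\section{Notation and Assumptions}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm and for cardinality. The letters $c,C$ denote positive universal constants, which may change between occurrences. Independent uniform signs are denoted by $\sigma_i$. For $x\in\rr^d$ we put $\hat x=(x,1)\in\rr^D$, where $D=d+1$. The \emph{neuron} with parameter $v=(w,b)\in\rr^D$ is $\phi_v(x)=\phi(\ip{v,\hat x})$.

\begin{assumption}\label{ass:net}
The activation $\phi$ belongs to the set $\mathcal L$ of $1$-Lipschitz functions $\rr\to\rr$ that vanish at zero. Shallow networks are taken from
\[
\Phi_n:=\Big\{\sum_{i=1}^na_i\phi_{v_i}\;:\;|v_i|\le1,\ \sum_{i=1}^n|a_i|\le1\Big\},\qquad\Phi_\infty:=\bigcup_{n\ge1}\Phi_n .
\]
\end{assumption}

Other parameter bounds follow by scaling, because $\phi(\rho\,\cdot)/\rho\in\mathcal L$ for all $\rho>0$. For $\phi=\relu$ we also use the subclass
\[
\Phi_n^+:=\Big\{\frac1n\sum_{i=1}^n\relu(\ip{w_i,\cdot})\;:\;0<|w_i|\le1\Big\}.
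\]
The largest class $\Phi_{\bar P}$ allowed by \cite[Assumption 1]{GK20} satisfies $nc_w\Phi_n^+\subset\Phi_{\bar P}\subset4nc_w\Phi_n$.

The input $x$ has distribution $\mu$. The \emph{Sub-Gaussian norm} is $\|f\|_{\psi_2}:=\inf\{t>0:\E\exp(f(x)^2/t^2)\le2\}$, and $d_{\psi_2}$ is the associated metric.

\begin{assumption}\label{ass:input}
The distribution $\mu$ has mean zero, and $\|g-\E g\|_{\psi_2}\le2$ for every $1$-Lipschitz $g:\rr^d\to\rr$.
\end{assumption}

The standard Gaussian distribution satisfies Assumption~\ref{ass:input}. We record three consequences of the assumptions:
\begin{align}\label{eq:basic}
\|\phi_v-\phi_{v'}\|_{\psi_2}\le3|v-v'|,\qquad
\big\||\hat x|\mathbf 1_{|\hat x|>4\sqrt D}\big\|_{\psi_2}\le4,\qquad
\|\dist(\cdot,A)\|_{\psi_2}\le C\ \text{ if }\mu(A)\ge\tfrac12 .
\end{align}
The first follows by taking $g$ linear. For the second, $\E|\hat x|\le2\sqrt D$, so $|\hat x|\le2(|\hat x|-\E|\hat x|)$ on the indicated event. For the third, $g=\dist(\cdot,A)$ vanishes on $A$, which forces $\exp((\E g)^2/4)\le4$.

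\begin{definition}
A sequence $(T_k)_{k\ge0}$ of subsets of a metric space $T$ is \textbf{admissible} if $|T_0|=1$ and $|T_k|\le2^{2^k}$. For $1\le\beta\le2$ we put
\[
\gamma_{2,\beta}(T):=\inf_{(T_k)}\ \sup_{t\in T}\Big(\sum_{k\ge0}\big(2^{k/2}\dist(t,T_k)\big)^\beta\Big)^{1/\beta}.
\]
The \textbf{Talagrand-functional} is $\gamma_2:=\gamma_{2,1}$.
\end{definition}

Let $\cN(T,\epsilon)$ be the covering number. Keeping a single term of the sum gives $\diam T\le2\gamma_{2,2}(T)$ and
\begin{align}\label{eq:sudakov}
\sup_{\epsilon>0}\epsilon\sqrt{\ln\cN(T,\epsilon)}\le C\gamma_{2,2}(T)\le C\gamma_2(T).
\end{align}
If $S\subset T$, then $\gamma_{2,\beta}(S)\le2\gamma_{2,\beta}(T)$, because each point of $T_k$ can be moved to an almost nearest point of $S$.

We use three classical facts from \cite[Chapter 2]{Tal14}. The generic chaining bound states that a process with $\|X_t-X_{t'}\|_{\psi_2}\le\dist(t,t')$, which vanishes at some index, has $\E\sup_t|X_t|\le C\gamma_2(T)$. Dudley's bound is $\gamma_2(T)\le C\int_0^\infty\sqrt{\ln\cN(T,\epsilon)}\,d\epsilon$. The majorizing measure theorem states that in a Hilbert space $\gamma_2(T)$ and the Gaussian width of $T$ agree up to universal factors.

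\section{The Talagrand-Functional of Neural Networks}\label{sec:networks}

\begin{theorem}\label{thm:shallow}
(i) Under Assumptions~\ref{ass:net} and \ref{ass:input}, we have for all $n,d\ge1$ and $\epsilon>0$
\[
\gamma_2(\Phi_n,d_{\psi_2})\le C\sqrt{d\ln(2n)},\qquad
\gamma_{2,2}(\Phi_\infty,d_{\psi_2})\le C\sqrt d,\qquad
\ln\cN(\Phi_\infty,d_{\psi_2},\epsilon)\le\frac{Cd}{\epsilon^2}.
\]
(ii) Let $\phi=\relu$ and let $\mu$ be standard Gaussian. Then, for all $n,d\ge1$,
\[
\gamma_2(\Phi_n^+,d_{\psi_2})\ge c\sqrt{d\ln(2\min(n,d))}.
\]
Moreover, $\ln\cN(\Phi_\infty,d_{\psi_2},\epsilon)\ge cd/\epsilon^2$ for $d^{-1/2}\le\epsilon\le c$.
\end{theorem}

We prove part (i) in Section~\ref{sec:entropy} and part (ii) in Appendix~\ref{app:lower}. For the class of \cite{GK20} and $n\le d^a$, the two parts give
\[
\gamma_2(\Phi_{\bar P},d_{\psi_2})\asymp nc_w\sqrt{d\ln(2n)},
\]
with constants depending only on $a$. By \eqref{eq:basic} and Dudley's bound, the signed neurons $\pm\phi_v$ with $|v|\le1$ have a functional of at most $C\sqrt d$. By \eqref{eq:hull}, so does $\Phi_\infty$ in $L^2(\mu)$. The factor $\sqrt{\ln(2n)}$ therefore measures the failure of \eqref{eq:hull} in the Sub-Gaussian norm. The proof shows that it is already present on the rotations of one network.

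For deep networks we remove the polynomial dependence on the width, but we do not identify the logarithms. For $L\ge2$, let $\Psi_L$ consist of the real-valued networks $x\mapsto W_L\relu(W_{L-1}\cdots\relu(W_1x))$ of arbitrary width with Frobenius norms $\|W_l\|_F\le1$. Let $\Psi_{L,n}$ be the subclass of width at most $n$. It contains $\Phi_n^+$, so the lower bound of Theorem~\ref{thm:shallow} applies to it for Gaussian inputs.

\begin{theorem}\label{thm:deep}
Under Assumption~\ref{ass:input}, we have for $0<\epsilon\le\frac12$
\[
\ln\cN(\Psi_L,d_{\psi_2},\epsilon)\le\frac{CdL}{\epsilon^2}\ln^3\frac{dL}{\epsilon}
\qquad\text{and}\qquad
\gamma_2(\Psi_{L,n},d_{\psi_2})\le C\sqrt{dL}\,\ln^{5/2}(ndL).
\]
\end{theorem}

The proof in Appendix~\ref{app:deep} is a reduction to results of \cite{GRS18} and \cite{RV06}. We next state the consequence of Theorem~\ref{thm:shallow} for the empirical norm $\|f\|_m^2=\frac1m\sum_{j=1}^mf(x_j)^2$, where the $x_j$ are independent with distribution $\mu$.

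\begin{corollary}\label{cor:rip}
Let Assumptions~\ref{ass:net} and \ref{ass:input} hold, let $V,u\ge1$ and $s\in(0,1)$, and let $m\ge CV^4s^{-2}(d\ln(2n)+u)$. With probability at least $1-e^{-u}$, every $f\in V\Phi_n$ with $\E f^2\ge1$ satisfies
\[
(1-s)\,\E f^2\le\|f\|_m^2\le(1+s)\,\E f^2 .
\]
\end{corollary}
\begin{proof}
Consider a class with Sub-Gaussian radius $\Delta$ and Talagrand-functional $\gamma$. By \cite[Theorem 5.5]{Dir15}, with probability at least $1-e^{-u}$,
\[
\sup_f\big|\|f\|_m^2-\E f^2\big|\le C\Big(\frac{\Delta\gamma}{\sqrt m}+\frac{\gamma^2}{m}+\Delta^2\sqrt{\frac um}+\Delta^2\frac um\Big).
\]
We insert $\Delta\le3V$ and $\gamma\le CV\sqrt{d\ln(2n)}$.
\end{proof}

For the class of \cite{GK20}, this replaces $n^5$ by $n^4\ln(2n)$. We do not claim that this sample size is necessary. Theorem~\ref{thm:shallow}(ii) only shows that, at polynomial width, no better estimate of $\gamma$ is available.

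\section{The Talagrand-Functional of Convex Hulls}\label{sec:hulls}

A Banach space $X$ has \emph{type} $2$ with constant $\tau_X\ge1$ if $\E\|\sum_i\sigma_iu_i\|\le\tau_X(\sum_i\|u_i\|^2)^{1/2}$ for all finite families $(u_i)$ in $X$. Every $2$-smooth space has type $2$. For $2\le p<\infty$, the space $L^p$ is $2$-smooth with $\tau_X\le C\sqrt p$.

\begin{theorem}\label{thm:type}
Let $T$ be a set of $N$ points in a Banach space $X$ of type $2$. Then
\[
\gamma_{2,2}(\conv T)\le C\tau_X\gamma_2(T)\qquad\text{and}\qquad
\gamma_2(\conv T)\le C\tau_X\sqrt{\ln(2N)}\,\gamma_2(T).
\]
\end{theorem}

The proof is in Appendix~\ref{app:hulls}. For $N\ge2$ points in the unit ball we have $\gamma_2(T)\le C\sqrt{\ln N}$, and hence $\gamma_2(\conv T)\le C\tau_X\ln N$. The next theorem shows that $\ln N$ cannot be replaced by $\sqrt{\ln N}$, as Talagrand's question would require.

\begin{theorem}\label{thm:Lp}
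Let $2<p<\infty$ and $N\ge128$.

(i) There is a set $T$ of at most $N$ points in the unit ball of $L^p[0,1]$ such that
\[
\gamma_{2,\beta}(\conv T)\ge c\,(\ln N)^{1/\beta-1/p}\qquad\text{for all }\beta\in[1,2].
\]
In particular, $\gamma_2(\conv T)\ge c\,(\ln N)^{1/2-1/p}\gamma_2(T)$.

(ii) Every set $T$ of at most $N$ points in $L^p[0,1]$ satisfies
\[
\gamma_2(\conv T)\le C\,(p\ln N\,\ln\ln N)^{1/2-1/p}\,\gamma_2(T).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:Lp}(i) (part (ii) is proven in Appendix~\ref{app:hulls})]
Let $K=\lfloor\log_{128}N\rfloor$. Take a rooted tree of depth $K$ in which the children of each inner vertex are indexed by $\{1,2\}\times\{1,\dots,64\}$. Let $V_k$ be the set of vertices of depth $k$. We work in the space
\[
X=\rr^{V_1}\times\dots\times\rr^{V_K},\qquad\|(g_1,\dots,g_K)\|=\Big(\sum_{k=1}^K|g_k|^p\Big)^{1/p}.
\]
It embeds isometrically into $L^p[0,1]$, by representing each Euclidean block through Gaussian variables on its own subinterval. Let $T\subset X$ consist of the indicators of the paths from the root to a leaf, as in the summation operators studied in \cite{LL11}. Then $|T|=128^K\le N$, and each element has norm $K^{1/p}$.

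We draw a random binary subtree. The set $S_0$ consists of the root. To form $S_k$, we choose for each vertex of $S_{k-1}$ and each $i\in\{1,2\}$ one child $(i,j)$, with $j$ uniform. These $2^k$ choices are independent. Let $f\in\conv T$ be the average of the paths that end in $S_K$. Its $k$-th block is $2^{-k}\mathbf 1_{S_k}$.

Fix $g\in X$ and $1\le k\le K$, and condition on $S_{k-1}$. Suppose that two outcomes $S,S'$ of $S_k$ both give blocks within $\frac142^{-k/2}$ of $g_k$. Then $|S\triangle S'|\le2^k/4$, so at least half of their choices agree. Agreement with a fixed outcome in at least half of the choices has probability at most $2^{2^k}64^{-2^{k-1}}=4^{-2^k}$. Therefore
\[
\mathbb P\big(\|f-g\|\le\tfrac142^{-k/2}\big)\le4^{-2^k}.
\]
For any admissible sequence, a union bound over $T_k$ gives $2^{k/2}\dist(f,T_k)\ge\frac14$ with probability at least $\frac12$. It follows that
\[
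\E\sum_{k=1}^K2^{k/2}\dist(f,T_k)\ge\frac K8 .
\]
H\"older's inequality now yields $\gamma_{2,\beta}(\conv T)\ge K^{1/\beta}/8$. The set $K^{-1/p}T$ has the stated properties.
\end{proof}

Since $p$ is arbitrary, the exponents in Theorem~\ref{thm:type} are optimal even among $2$-smooth spaces. The first inequality fails for every $\gamma_{2,\beta}$ with $\beta<2$, and the second fails for every smaller power of $\ln(2N)$.

\section{Size Control by Maximum Entropy Sampling}\label{sec:entropy}

The Sub-Gaussian norm does not have type $2$, so Theorem~\ref{thm:type} does not imply Theorem~\ref{thm:shallow}. We derive both from one statement, which only asks that the points of a convex set can be estimated from samples of small relative entropy $\KL$. We write $\bar\lambda$ for the mean of a probability measure $\lambda$.

\begin{definition}\label{def:scheme}
Let $\mathcal M$ be a nonempty convex set of Borel probability measures with finite first moment on a separable Banach space $X$, and let $\mathcal B=\{\bar\lambda:\lambda\in\mathcal M\}$. We call $\mathcal M$ an $(H,\tau)$-\textbf{sampling scheme} for $\mathcal B$ if $\diam\mathcal B\le\tau$ and there is a probability measure $\pi$ on $X$ such that
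\[
\KL(\lambda\|\pi)\le H\qquad\text{and}\qquad\E\Big\|\frac1M\sum_{i=1}^MU_i-\bar\lambda\Big\|\le\frac{\tau}{\sqrt M}
\]
for all $\lambda\in\mathcal M$ and $M\ge1$, where the $U_i$ are independent with distribution $\lambda$.
\end{definition}

\begin{theorem}\label{thm:entropy}
If $\mathcal B$ has an $(H,\tau)$-sampling scheme, then $\gamma_{2,2}(\mathcal B)\le C\tau\sqrt{1+H}$.
\end{theorem}

The proof uses two properties of relative entropy. First, let $\mathcal C$ be a convex set of probability measures on which $\KL(\cdot\|\pi)$ has a finite infimum. Then there is a probability measure $\pi_{\mathcal C}$, the generalized information projection \cite{Top79,Csi84}, such that
\begin{align}\label{eq:pyth}
\KL(\lambda\|\pi_{\mathcal C})\le\KL(\lambda\|\pi)-\inf_{\lambda'\in\mathcal C}\KL(\lambda'\|\pi)\qquad\text{for all }\lambda\in\mathcal C .
\end{align}
It need not belong to $\mathcal C$. We put $\pi_\emptyset=\pi$. Second, data processing gives $\KL(P\|Q)\ge P(A)\ln(1/Q(A))-\ln2$ for every event $A$. Hence
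\begin{align}\label{eq:change}
P(A)\ge\tfrac12\quad\Longrightarrow\quad Q(A)\ge\tfrac14\exp\big(-2\KL(P\|Q)\big).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
By scaling, let $\tau=1$. We put $\epsilon_k=2^{-k}$ and $M_k=4^{k+1}$.

\textbf{Step 1: A Markov chain.}
Fix $z_0\in\mathcal B$ and an enumerated dense set $Z\subset X$ that contains $z_0$. For $z\in Z$ and $k\ge1$, define the convex set
\[
\mathcal C(k,z):=\{\lambda\in\mathcal M:\|\bar\lambda-z\|\le7\epsilon_k\}.
\]
Given $z_{k-1}$, we draw $M_k$ independent points from $\pi_{\mathcal C(k,z_{k-1})}$. Let $z_k$ be the first element of $Z$ within $\epsilon_k$ of their average. This defines a Markov chain on $Z$ and a probability measure $\nu=\sum_{k\ge0}2^{-k-1}\mathrm{Law}(z_k)$.

\textbf{Step 2: The probability of following a target.}
Fix $f\in\mathcal B$, and define for $k\in\mathbb Z$
\[
h_k:=\inf\{\KL(\lambda\|\pi):\lambda\in\mathcal M,\ \|\bar\lambda-f\|\le\epsilon_k\},\qquad\Delta_k:=h_k-h_{k-4}.
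\]
The sequence $(h_k)$ is nondecreasing with values in $[0,H]$. Thus $\Delta_k\ge0$ and $\sum_{k\ge1}\Delta_k\le4H$.

Suppose that $z=z_{k-1}$ satisfies $\|z-f\|\le3\epsilon_{k-1}=6\epsilon_k$. This is true for $k=1$. Choose $\lambda\in\mathcal M$ with $\|\bar\lambda-f\|\le\epsilon_k$ and $\KL(\lambda\|\pi)\le h_k+1/M_k$. Then $\lambda\in\mathcal C(k,z)$. Moreover, every element of $\mathcal C(k,z)$ has its mean within $13\epsilon_k\le\epsilon_{k-4}$ of $f$. So \eqref{eq:pyth} gives
\[
\KL\big(\lambda\|\pi_{\mathcal C(k,z)}\big)\le\Delta_k+1/M_k .
\]
By Markov's inequality, the average of $M_k$ draws from $\lambda$ lies within $\epsilon_k$ of $\bar\lambda$ with probability at least $\frac12$. We apply \eqref{eq:change} to the two product measures and obtain
\[
\mathbb P\big(\|z_k-f\|\le3\epsilon_k\ \big|\ z_{k-1}=z\big)\ge\exp(-2M_k\Delta_k-4).
\]
Let $B(f,r)$ be the closed ball, and put $I(r):=\ln(1/\nu(B(f,r)))$. Multiplying the transition bounds yields
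\[
I(3\epsilon_k)\le5(k+1)+8\sum_{j=1}^k4^j\Delta_j .
\]
Since $I$ is nonincreasing, we conclude that
\begin{align}\label{eq:majorizing}
\int_0^3r\,I(r)\,dr\le C\sum_{k\ge1}4^{-k}I(3\epsilon_k)\le C\Big(1+\sum_{j\ge1}\Delta_j\Big)\le C(1+H).
\end{align}

\textbf{Step 3: An admissible sequence.}
This step is standard. Put $r_k(f):=\inf\{r:\nu(B(f,r))\ge2^{-2^k}\}$. We have $r_k(f)\le3$, since $\nu(\{z_0\})\ge\frac12$. If $r<r_k(f)$, then $I(r)>2^k\ln2$. Hence $\sum_k2^k\mathbf 1_{r<r_k(f)}\le3I(r)$, and \eqref{eq:majorizing} gives
\[
\sum_{k\ge0}2^kr_k(f)^2\le C(1+H).
\]
For $k\ge1$, attach to each $f\in\mathcal B$ the ball of radius $\rho(f)=r_k(f)+2^{-k}$. Select a point whose radius is at most twice the infimum over the remaining points, and delete all points whose ball meets its ball. We repeat this while points remain. The selected balls are disjoint and have measure at least $2^{-2^k}$, so we end with a set $T_k$ of at most $2^{2^k}$ points. Each $f$ was deleted by a point of radius at most $2\rho(f)$, which gives $\dist(f,T_k)\le3\rho(f)$. With $T_0=\{z_0\}$, the theorem follows.
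\end{proof}

To apply the theorem to networks, we need to transmit a neuron without bias at the cost of $O(d)$ units of relative entropy. This is done in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:scheme}
Under Assumptions~\ref{ass:net} and \ref{ass:input}, the set $\Phi_\infty$ has a $(Cd,C)$-sampling scheme in the Sub-Gaussian norm.
\end{lemma}

The passage from $\gamma_{2,\beta}$ to $\gamma_2$ only requires counting the relevant scales.

\begin{lemma}\label{lem:scales}
Let $n,J\ge1$. Suppose that $\diam T\le R$ and $\cN(T,\epsilon)\le(1+R/\epsilon)^{nJ}$ for all $\epsilon>0$. Then, for $1\le\beta\le2$,
\[
\gamma_2(T)\le C(\ln(2n))^{1-1/\beta}\gamma_{2,\beta}(T)+CR\sqrt J .
\]
\end{lemma}
\begin{proof}
For $2^k\le n^2J$, we use a sequence that is almost optimal for $\gamma_{2,\beta}$. The terms with $2^k<J$ contribute at most $CR\sqrt J$. There are at most $1+2\log_2n$ terms with $J\le2^k\le n^2J$, and we apply H\"older's inequality to them. If $2^k=yJ$ with $y>n^2$, we take for $T_k$ a net of radius $2R\,2^{-y/n}\le2R\,2^{-\sqrt y}$. It can be chosen with at most $2^{2^k}$ points. As $y$ runs through a geometric sequence, these terms contribute at most $2R\sqrt J\sum_y\sqrt y\,2^{-\sqrt y}\le CR\sqrt J$.
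\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}(i)]
Lemma~\ref{lem:scheme} and Theorem~\ref{thm:entropy} give $\gamma_{2,2}(\Phi_\infty)\le C\sqrt d$, and \eqref{eq:sudakov} gives the covering numbers. The parameters of $\Phi_n$ form the unit ball of the norm $\max(\sum_i|a_i|,\max_i|v_i|)$ on $\rr^{n(d+2)}$. By \eqref{eq:basic}, the network is a $6$-Lipschitz function of them. A volume comparison gives $\cN(\Phi_n,\epsilon)\le(1+12/\epsilon)^{n(d+2)}$. We apply Lemma~\ref{lem:scales} with $\beta=2$, $R=12$ and $J=d+2$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

We have determined the Sub-Gaussian Talagrand-functional of shallow $\relu$ networks of polynomial width up to constants. The result reflects a general property of convex hulls. In a Hilbert space the contributions of the scales are summable. In spaces of type $2$, and for neurons in the Sub-Gaussian norm, they are square summable, and no smaller power works in general.

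Three gaps remain. For superpolynomial width, the bounds of Theorem~\ref{thm:shallow} no longer match. For deep networks, we know neither the correct logarithm nor the correct dependence on the depth. In $L^p$, the two bounds of Theorem~\ref{thm:Lp} differ by a power of $p\ln\ln N$. Talagrand also asked for a geometric proof of \eqref{eq:hull} in Hilbert space, which we do not provide. Theorem~\ref{thm:Lp} shows that such a proof has to use more than the $2$-smoothness of the norm.

\section*{Broader Impact}

This work is theoretical. It identifies the reach and a limitation of a common method for certifying generalization.

\appendices

\section{Sub-Gaussian Sampling of Neurons}\label{app:sampling}

We prove Lemma~\ref{lem:scheme} after two estimates for random sums. To treat all rescalings of the activation at once, we equip $\mathcal L$ with the norm $\|\chi\|_*:=\sup_t|\chi(t)|/(1+t^2)$. For $\chi\in\mathcal L$, the quotient $\chi(t)/(1+t^2)$ is a $3$-Lipschitz function of $\arctan t$ that vanishes at zero. The entropy bound for Lipschitz functions on an interval therefore gives
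\begin{align}\label{eq:lip}
\ln\cN(\mathcal L,\|\cdot\|_*,\eta)\le C/\eta,\qquad\diam\mathcal L\le1 .
\end{align}

\begin{lemma}\label{lem:base}
If $|v_1|,\dots,|v_M|\le2$, then $\E_\sigma\|\sum_i\sigma_i\phi_{v_i}\|_{\psi_2}\le C\sqrt M$.
\end{lemma}
\begin{proof}
We first show a weighted form of the estimate in \cite{Boe24}. For $a_1,\dots,a_M\in\rr^D$ and $\Gamma^2:=\sum_i(1+|a_i|^2)^2$, we claim that
\begin{align}\label{eq:sliced}
\E_\sigma\sup_{\chi\in\mathcal L,\,|y|\le1}\Big|\sum_i\sigma_i\chi(\ip{a_i,y})\Big|\le C\Gamma .
\end{align}
The process vanishes at $y=0$ and has Sub-Gaussian increments for the metric
\[
\Gamma\|\chi-\chi'\|_*+\Big(\sum_i\ip{a_i,y-y'}^2\Big)^{1/2}.
\]
By taking products of admissible sets and shifting the index by one, we bound its Talagrand-functional by a multiple of the sum of the functionals of the two factors. The first is at most $C\Gamma$, by \eqref{eq:lip} and Dudley's bound. The second is at most $C(\sum_i|a_i|^2)^{1/2}$, by the majorizing measure theorem. This proves \eqref{eq:sliced}.

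Now put $F=\sum_i\sigma_i\phi_{v_i}$ with $v_i=(w_i,b_i)$. For $x\in\rr^d$, let $S(x)$ be the supremum in \eqref{eq:sliced} for $a_i=(w_i,\ip{v_i,\hat x})$. The variables $\ip{v_i,\hat x}$ have bounded fourth moments, so $\E_\sigma\E_xS(x)\le C\sqrt M$.

For $x'\in\rr^d$, put $\rho=(1+|x'-x|^2)^{1/2}$ and $y=(x'-x,1)/\rho$. Then $\ip{v_i,\hat x'}=\rho\ip{a_i,y}$, and the choice $\chi=\phi(\rho\,\cdot)/\rho$ shows that
\[
|F(x')|\le(1+|x'-x|)\,S(x).
\]
For fixed signs, the set $A=\{x:S(x)\le2\E_xS\}$ has measure at least $\frac12$, and $|F|\le2(\E_xS)(1+\dist(\cdot,A))$. By \eqref{eq:basic}, $\|F\|_{\psi_2}\le C\E_xS$. It remains to average over the signs.
\end{proof}

The second estimate shows that perturbations in random directions produce smaller sums.

\begin{lemma}\label{lem:dipole}
Let $|v_1|,\dots,|v_M|\le1$ and $0<\delta\le1$. Let the $z_i$ be uniform on the unit ball of $\rr^D$, independent of each other and of the signs. Then $G:=\sum_i\sigma_i(\phi_{v_i+\delta z_i}-\phi_{v_i})$ satisfies $\E_{\sigma,z}\|G\|_{\psi_2}\le C\sqrt{\delta M}$.
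\end{lemma}
\begin{proof}
We use two standard facts \cite{Ver18}. The variable $\ip{z_i,y}$ has Sub-Gaussian norm at most $C|y|/\sqrt D$. The squared Sub-Gaussian norm of a sum of independent centered variables is at most $C$ times the sum of their squared norms. Let $B=\{x:|\hat x|\le4\sqrt D\}$.

\textbf{Inside $B$.}
For fixed $x\in B$, the terms of $G(x)$ are independent, symmetric and bounded by $\delta|\ip{z_i,\hat x}|$. Hence $\E_{\sigma,z}\exp(G(x)^2/t^2)\le2$ for $t=C\delta\sqrt M$. By Fubini's theorem, $Y:=\E_x\exp(G^2\mathbf 1_B/t^2)\ge1$ has mean at most $2$. Jensen's inequality gives $\E_x\exp(G^2\mathbf 1_B/(t^2Y))\le Y^{1/Y}\le2$. Thus $\|G\mathbf 1_B\|_{\psi_2}\le t\sqrt Y$, which has mean at most $C\delta\sqrt M$.

\textbf{Outside $B$.}
For $\chi\in\mathcal L$ and $|y|\le1$, put
\[
g_i(\chi,y):=\chi(\ip{v_i+\delta z_i,y})-\chi(\ip{v_i,y}),\qquad S:=\sup_{\chi,y}\Big|\sum_i\sigma_ig_i(\chi,y)\Big| .
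\]
Rescaling the activation gives $|G(x)|\le S|\hat x|$, so $\|G\mathbf 1_{B^c}\|_{\psi_2}\le4S$ by \eqref{eq:basic}. To bound $\E S$, we note that
\begin{align*}
|g_i(\chi,y)|&\le\delta|\ip{z_i,y}|,\\
|g_i(\chi,y)-g_i(\chi',y)|&\le7\|\chi-\chi'\|_*,\\
|g_i(\chi,y)-g_i(\chi,y')|&\le2|\ip{v_i,y-y'}|+|\ip{z_i,y-y'}| .
\end{align*}
Let $Q=I+\frac DM\sum_iv_iv_i^T$ and $|y|_Q^2=y^TQy$. With respect to the joint distribution of $(\sigma,z)$, the increments of the process have Sub-Gaussian norm at most
\[
C\sqrt M\Big(\min(\delta,\|\chi-\chi'\|_*)+D^{-1/2}\min(\delta,|y-y'|_Q)\Big).
\]
We have $Q\succeq I$ and $\operatorname{tr}Q\le2D$, hence $\det Q\le2^D$. By a volume comparison, the Euclidean unit ball has an $\eta$-net for $|\cdot|_Q$ with at most $(5/\eta)^D$ points, for $\eta\le1$. The process vanishes at $y=0$. Dudley's bound with products of nets, together with \eqref{eq:lip}, yields
\[
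\E S\le C\sqrt M\int_0^\delta\Big(\eta^{-1/2}+\sqrt{\ln(5/\eta)}\Big)d\eta\le C\sqrt{\delta M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
Let $X$ be the closed span of all neurons in the Sub-Gaussian norm. It is separable by \eqref{eq:basic}. Put $q_l=2^{-l-1}$ and $\delta_l=4^{-l}$ for $l\ge0$, and $\delta_{-1}=1$.

For $\kappa\in\{\pm1\}$ and $|v|\le1$, we draw a level $l$ with probability $q_l$. Independently, we draw two independent uniform points $z,z'$ of the unit ball. We form the message $(\kappa,l,v+\delta_lz,v+\delta_{l-1}z')$ and decode it as
\[
U=\frac{\kappa}{q_l}\Big(\phi_{v+\delta_lz}-\mathbf 1_{l\ge1}\,\phi_{v+\delta_{l-1}z'}\Big).
\]
By \eqref{eq:basic}, $\E\|U\|_{\psi_2}<\infty$, and the series for $\E U$ telescopes to $\kappa\phi_v$. Let $\mathcal M$ consist of the finite mixtures of the distributions of $U$ over $(\kappa,v)$. Since $\phi_0=0$, its set of means is $\Phi_\infty$, which has diameter at most $6$.

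Consider a reference message with independent entries: a uniform sign, a level with distribution $(q_l)$, and two uniform points of the ball of radius $2$. Let $\pi$ be the distribution of its decoding. At level $l$, our message has density at most $2(2\cdot4^l)^{2D}$ with respect to the reference message. By data processing and convexity, every $\lambda\in\mathcal M$ satisfies
\[
\KL(\lambda\|\pi)\le\ln2+2D\sum_{l\ge0}q_l\ln(2\cdot4^l)\le Cd .
\]

Finally, let $U_1,\dots,U_M$ be independent with distribution $\lambda\in\mathcal M$. Symmetrization gives
\[
\E\Big\|\sum_i(U_i-\bar\lambda)\Big\|_{\psi_2}\le2\,\E\Big\|\sum_i\sigma_iU_i\Big\|_{\psi_2}.
\]
We condition on the mixture components $(\kappa_i,v_i)$ and on the levels, and let $N_l$ be the number of terms of level $l$. By Lemma~\ref{lem:base}, level zero contributes at most $C\sqrt{N_0}$. At a level $l\ge1$, we add and subtract $\phi_{v_i}$ and apply Lemma~\ref{lem:dipole} twice. This level contributes at most $Cq_l^{-1}\sqrt{\delta_{l-1}N_l}$. Since $\E\sqrt{N_l}\le\sqrt{q_lM}$, we obtain
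\[
\E\Big\|\sum_i\sigma_iU_i\Big\|_{\psi_2}\le C\sqrt M\sum_{l\ge0}\sqrt{\delta_{l-1}/q_l}\le C\sqrt M .\qedhere
\]
\end{proof}

\section{Lower Bounds for Shallow $\relu$ Networks}\label{app:lower}

Here $\mu$ is standard Gaussian, and $\|\cdot\|_\infty$ is the supremum norm on the unit sphere. Every continuous, positively homogeneous function $g$ satisfies
\begin{align}\label{eq:sup}
\|g\|_{\psi_2}\ge\|g\|_\infty .
\end{align}
Indeed, if $t<\|g\|_\infty$, then $g(x)^2/t^2\ge|x|^2$ on an open cone, and $\E\exp(g^2/t^2)$ diverges. We can therefore work with $\|\cdot\|_\infty$.

\begin{lemma}\label{lem:orbit}
There is a universal $c_0\in(0,1)$ with the following property. Let $1\le r\le d/128$ be an integer. Let $g$ be a continuous function on the sphere with
\[
g(x)\ge\frac{|x_i|}{\sqrt r}\ \text{ for all }i\le r,\qquad g(x)\le\frac1{4\sqrt r}\ \text{ if }x_1=\dots=x_{16r}=0 .
\]
Then a uniformly distributed orthogonal matrix $O$ satisfies, for every continuous $\tilde g$,
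\[
\mathbb P\Big(\|g\circ O-\tilde g\|_\infty\le\frac1{8\sqrt r}\Big)\le e^{-c_0rd}.
\]
\end{lemma}
\begin{proof}
If the event contains a matrix $O_0$, we use the triangle inequality and replace $O$ by $OO_0^{-1}$. It then suffices to bound the probability of $\|g\circ O-g\|_\infty\le1/(4\sqrt r)$.

On this event, every unit vector $x$ with $x_1=\dots=x_{16r}=0$ has $g(Ox)\le1/(2\sqrt r)$. Hence $|(Ox)_i|\le\frac12$ for $i\le r$. So each of the first $r$ rows of $O$ has norm at least $\sqrt3/2$ on the first $16r$ coordinates.

Given the preceding rows, such a row is uniform on the unit sphere of a subspace of dimension at least $d/2$. Its norm on the first $16r$ coordinates is a $1$-Lipschitz function with mean at most $\sqrt{32r/d}\le\frac12$. By concentration on the sphere, it reaches $\sqrt3/2$ with probability at most $e^{-c_0d}$. We multiply these $r$ conditional bounds.
\end{proof}

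\begin{lemma}\label{lem:ellipsoid}
If $A\in\rr^{d\times d}$ has $\|A\|_F=1$, then some $f\in\Phi_n^+$ satisfies $\big\|f-|A\,\cdot|/\sqrt{2\pi}\big\|_\infty\le4/\sqrt n$.
\end{lemma}
\begin{proof}
For a standard Gaussian vector $\xi$ we have $|Ax|/\sqrt{2\pi}=\E\,\relu(\ip{A^T\xi,x})$. Put $a=\E|A^T\xi|\in(0,1]$, and reweight the distribution of $\xi$ by $|A^T\xi|/a$. By homogeneity, the same function equals $\E\,\relu(\ip{w,x})$ for $w=aA^T\xi/|A^T\xi|$. Take $n$ independent copies of $w$. By symmetrization and the contraction principle, the average of their neurons has expected uniform error at most $4\,\E|\frac1n\sum_i\sigma_iw_i|\le4/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}(ii)]
Let $N=\min(n,d)$. The class $\Phi_n^+$ contains the neurons $\relu(\ip{w,\cdot})$ with $|w|=1$. Their odd parts show that two of them have distance at least $|w-w'|/2$. Thus $\gamma_2(\Phi_n^+)\ge c\sqrt d$, and we may assume that $N$ exceeds a large universal constant. Put
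\[
g(x)=\Big(\sum_{i=1}^N\frac{x_i^2}{i}\Big)^{1/2},\qquad\Lambda=\Big(2\pi\sum_{i=1}^N\frac1i\Big)^{1/2}\le C\sqrt{\ln N}.
\]
Lemma~\ref{lem:ellipsoid} provides $f\in\Phi_n^+$ with $\|f-g/\Lambda\|_\infty\le4/\sqrt n$. All rotations $f\circ O$ belong to $\Phi_n^+$.

Let $(T_k)$ be admissible in $\Phi_n^+$. For each $k$ with $d\le2^k\le dN^{1/4}$, put $r=\lceil2^{k+1}/(c_0d)\rceil\le C2^k/d$. Since $N$ is large, we have $r\le\sqrt N\le d/128$ and $4/\sqrt n\le1/(16\Lambda\sqrt r)$. Lemma~\ref{lem:orbit} applies to $g$, and $|T_k|e^{-c_0rd}\le\frac12$. Hence, with probability at least $\frac12$,
\[
2^{k/2}\dist(f\circ O,T_k)\ge\frac{2^{k/2}}{16\Lambda\sqrt r}\ge\frac{c\sqrt d}{\Lambda}.
\]
There are at least $c\ln N$ such indices $k$. Summing the expectations gives $\gamma_2(\Phi_n^+)\ge c\sqrt{d\ln N}$.

For the covering numbers, let $g(x)=(\frac1r\sum_{i\le r}x_i^2)^{1/2}$ with $r=\lfloor(64\epsilon)^{-2}\rfloor$. For $d^{-1/2}\le\epsilon\le1/64$ we have $1\le r\le d/128$. An $\epsilon$-net of $\Phi_\infty$ yields a $2\epsilon$-net inside $\bigcup_n\Phi_n^+$ with no more points. By \eqref{eq:sup} and Lemma~\ref{lem:ellipsoid}, it covers all rotations of $g/\sqrt{2\pi}$ in $\|\cdot\|_\infty$ with radius $3\epsilon\le1/(8\sqrt{2\pi r})$. By Lemma~\ref{lem:orbit}, it has at least $e^{c_0rd}$ points.
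\end{proof}

\section{Convex Hulls in Spaces of Type $2$ and in $L^p$}\label{app:hulls}

Put $\ell_j=\ln(j+2)\ge1$ for $j\ge1$. We use Talagrand's representation of a set by its normalized increments \cite[Section 2.4]{Tal14}, and include the proof for general norms.

\begin{lemma}\label{lem:atoms}
For a finite subset $T$ of a normed space there are $t_0\in T$ and finitely many vectors $u_j$ with $\|u_j\|\le\ell_j^{-1/2}$, such that $\conv T\subset t_0+C\gamma_2(T)\conv\{0,u_1,u_2,\dots\}$.
\end{lemma}
\begin{proof}
Choose an optimal admissible sequence, with $T_k=T$ for large $k$. For $t\in T$, let $t_k$ be a nearest point in $T_k$. Then
\[
t-t_0=\sum_{k\ge1}(t_k-t_{k-1}),\qquad\sum_{k\ge1}2^{k/2}\|t_k-t_{k-1}\|\le3\gamma_2(T).
\]
Thus $t-t_0$ lies in $3\gamma_2(T)$ times the convex hull of $0$ and the vectors $2^{-k/2}(t_k-t_{k-1})/\|t_k-t_{k-1}\|$, where vanishing increments are omitted. There are at most $2^{2^{k+1}}$ such vectors up to level $k$. If we list them by level, the $j$-th has norm at most $C\ell_j^{-1/2}$.
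\end{proof}

\begin{lemma}\label{lem:sequence}
If finitely many vectors in a space $X$ of type $2$ satisfy $\|u_j\|\le\ell_j^{-1/2}$, then $\gamma_{2,2}(\conv\{0,u_1,u_2,\dots\})\le C\tau_X$.
\end{lemma}
\begin{proof}
Let $\Sigma=\{\alpha:\alpha_j\ge0,\ \sum_j\alpha_j\le1\}$. For $\alpha\in\Sigma$, draw the index $j\ge1$ with probability $\alpha_j/\ell_j$, and otherwise the index $0$. Put $U=\ell_ju_j$ for $j\ge1$ and $U=0$ for $j=0$. The distribution of $U$ is affine in $\alpha$, so these distributions form a convex set.

We have $\E U=\sum_j\alpha_ju_j$ and $\E\|U\|^2\le1$. By symmetrization and type $2$, the sampling error is at most $2\tau_X/\sqrt M$. Give the index $j\ge0$ the reference probability $1/((j+1)(j+2))$, and decode unused indices as $0$. The relative entropy is then at most $\ln2+\sum_j(\alpha_j/\ell_j)\,2\ell_j\le3$. We have found a $(3,2\tau_X)$-sampling scheme in the span of the $u_j$, and Theorem~\ref{thm:entropy} applies.
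\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:type}]
The first inequality follows from Lemmas~\ref{lem:atoms} and \ref{lem:sequence}. The set $\conv T$ has dimension at most $N$, so $\cN(\conv T,\epsilon)\le(1+2\diam T/\epsilon)^N$. Lemma~\ref{lem:scales} with $J=1$ gives
\begin{align}\label{eq:finite}
\gamma_2(\conv T)\le C(\ln(2N))^{1-1/\beta}\gamma_{2,\beta}(\conv T)+C\gamma_2(T).
\end{align}
The case $\beta=2$ is the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lp}(ii)]
We interpolate between the Hilbert case and Lemma~\ref{lem:sequence}. The span of $T$ embeds with distortion at most $2$ into a finite-dimensional $\ell^p$, so we may work there. Take the vectors $u_j\ne0$ from Lemma~\ref{lem:atoms}, and let $\Sigma$ be as above. Define $q$, $\theta$ and $\beta$ by
\[
q=2p\ln\ln N,\qquad\frac1p=\frac{1-\theta}2+\frac\theta q,\qquad\frac1\beta=1-\frac\theta2 .
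\]

\textbf{Step 1: Two auxiliary seminorms.}
Calder\'on's inequality \cite[Lemma 4.3.2 and Theorem 5.1.1]{BL76} provides probability measures $\omega_0,\omega_1$ on $\rr$ with the following property. Every vector-valued $F$ that is bounded and continuous on the strip $0\le\operatorname{Re}\zeta\le1$, and analytic inside, satisfies
\[
\|F(\theta)\|_p\le\Big(\int\|F(\mathrm iy)\|_2\,d\omega_0(y)\Big)^{1-\theta}\Big(\int\|F(1+\mathrm iy)\|_q\,d\omega_1(y)\Big)^{\theta}.
\]
With signs, absolute values and powers taken coordinatewise, define
\[
u_j(\zeta)=\|u_j\|_p\operatorname{sign}(u_j)\Big(\frac{|u_j|}{\|u_j\|_p}\Big)^{p(1-\zeta)/2+p\zeta/q},\qquad F_\alpha(\zeta)=\sum_j\alpha_ju_j(\zeta).
\]
Then $u_j(\theta)=u_j$ and $\|u_j(\mathrm iy)\|_2=\|u_j(1+\mathrm iy)\|_q=\|u_j\|_p$. The seminorms
\[
\|\alpha\|_{(0)}=\Big(\int\|F_\alpha(\mathrm iy)\|_2^2\,d\omega_0\Big)^{1/2},\qquad
\|\alpha\|_{(1)}=\Big(\int\|F_\alpha(1+\mathrm iy)\|_q^q\,d\omega_1\Big)^{1/q}
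\]
therefore satisfy
\begin{align}\label{eq:interpolation}
\Big\|\sum_j\alpha_ju_j\Big\|_p\le\|\alpha\|_{(0)}^{1-\theta}\|\alpha\|_{(1)}^\theta
\end{align}
for all real $\alpha$. In both seminorms, the $j$-th unit vector has length at most $\ell_j^{-1/2}$, and $\Sigma$ has diameter at most $2$.

The first seminorm is Hilbertian. Centered Gaussian variables with variances at most $1/\ell_j$ have an expected maximum modulus of at most $C$. So the majorizing measure theorem gives $\gamma_2(\Sigma,\|\cdot\|_{(0)})\le C$. The second seminorm is induced by an $L^q$ space, so Lemma~\ref{lem:sequence} gives $\gamma_{2,2}(\Sigma,\|\cdot\|_{(1)})\le C\sqrt q$.

\textbf{Step 2: A common admissible sequence.}
Take admissible sequences $(T_k^0)$ and $(T_k^1)$ that realize these bounds. For $\alpha\in\Sigma$ and $i\in\{0,1\}$, let $\rho_k^i$ be the smallest power of two that is at least $2^{-k}$ and at least the $\|\cdot\|_{(i)}$-distance from $\alpha$ to $T_k^i$. Then
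\[
\sum_k2^{k/2}\rho_k^0\le C,\qquad\sum_k2^k(\rho_k^1)^2\le Cq .
\]
Label $\alpha$ by its two nearest points and by $\rho_k^0,\rho_k^1$. There are at most $2^{2^{k+1}}(k+2)^2\le2^{2^{k+2}}$ labels. Let $T_{k+2}$ contain one representative of each label, and let $T_0=T_1=\{0\}$. By \eqref{eq:interpolation}, the $\ell^p$-distance between the images of $\alpha$ and of its representative is at most $2(\rho_k^0)^{1-\theta}(\rho_k^1)^\theta$. H\"older's inequality and Lemma~\ref{lem:atoms} give
\[
\gamma_{2,\beta}(\conv T)\le Cq^{\theta/2}\gamma_2(T).
\]
By \eqref{eq:finite}, we obtain $\gamma_2(\conv T)\le C(q\ln(2N))^{\theta/2}\gamma_2(T)$. Finally,
\[
\frac\theta2=\frac{1/2-1/p}{1-2/q}\le\frac12-\frac1p+\frac2q,
\]
and $(q\ln(2N))^{2/q}\le C$ by the choice of $q$.
\end{proof}

\section{Sub-Gaussian Covering Numbers for Deep $\relu$ Networks}\label{app:deep}

Each $f\in\Psi_L$ is $1$-Lipschitz and positively homogeneous. We use two published results. First, \cite[Theorem 1]{GRS18} gives, for arbitrary points $x_i$,
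\[
\E\sup_{f\in\Psi_L}\sum_i\sigma_if(x_i)\le C\sqrt L\Big(\sum_i|x_i|^2\Big)^{1/2}.
\]
Hence the fat-shattering dimension of $\Psi_L$ on the unit ball at scale $\eta$ is at most $CL/\eta^2$.

Second, let $F$ be a class of functions bounded by one on $M$ points, and let $0<\eta<\frac12$ and $0<a<1$. By \cite[Theorem 4.4]{RV06}, the logarithm of its $\eta$-covering number in the supremum norm is at most $Cv\ln(M/\eta)\ln^a(2M)$, where $v$ is the fat-shattering dimension at scale $ca\eta$.

By homogeneity, the two results give, for every nonempty finite set $S$ in the ball of radius $R$ and $0<\eta<R/2$,
\begin{align}\label{eq:RV}
\ln\cN(\Psi_L,\|\cdot\|_{L^\infty(S)},\eta)\le\frac{CLR^2}{a^2\eta^2}\,\ln\frac{R|S|}{\eta}\,\ln^a(2|S|).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $A\subset\Psi_L$ be a finite set whose pairwise Sub-Gaussian distances exceed $C_0\epsilon$, where $C_0$ is a large universal constant. We bound $H=\ln|A|$ and may assume $H\ge1$. Put $R=4\sqrt D$, $B=\{x:|\hat x|\le R\}$ and $\ell=\ln(dLH/\epsilon)>1$.

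For each $t\in\{1,2,4,\dots\}$ with $t\le2R/\epsilon$, consider the sets
\[
\{x\in B:|f(x)-f'(x)|>\epsilon t\},\qquad f,f'\in A .
\]
Random sampling and a union bound provide a nonempty set $S_t\subset B$ with $|S_t|\le4He^{t^2}$, which meets each of these sets that has measure greater than $e^{-t^2}$. For larger $t$, the sets are empty. Let further $S_\infty$ be an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^d$ points.

Suppose that $f,f'\in A$ differ by at most $\epsilon t$ on every $S_t$, and by at most $\epsilon$ on $S_\infty$. The first condition gives a Gaussian tail bound, so $\|(f-f')\mathbf 1_B\|_{\psi_2}\le C\epsilon$. The second gives $|f(x)-f'(x)|\le3\epsilon|x|$, so $\|(f-f')\mathbf 1_{B^c}\|_{\psi_2}\le12\epsilon$ by \eqref{eq:basic}. For large $C_0$, this forces $f=f'$.

Therefore $|A|$ is at most the product of the covering numbers on the sets $S_t$ at radius $\epsilon t/8$ and on $S_\infty$ at radius $\epsilon/2$. We apply \eqref{eq:RV} with $a=1/\ell$, which bounds its last factor by $C$. There are at most $C\ell$ values of $t$, so
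\[
H\le\sum_t\frac{CdL\ell^2}{\epsilon^2t^2}(t^2+\ell)+\frac{CL\ell^2}{\epsilon^2}\,d\ell\le\frac{CdL}{\epsilon^2}\ln^3\frac{dLH}{\epsilon}.
\]
Solving for $H$ and replacing $\epsilon$ by $\epsilon/C_0$ proves the covering bound.

For the Talagrand-functional, Assumption~\ref{ass:input} gives $\||Wx|\|_{\psi_2}\le C\|W\|_F$ for every matrix $W$. Thus $\diam\Psi_L\le C$. Replacing one layer at a time shows that two networks have distance at most $CL\max_l\|W_l-W_l'\|_F$. Consequently,
\[
\ln\cN(\Psi_{L,n},d_{\psi_2},\epsilon)\le n(d+nL)\ln(1+CL/\epsilon).
\]
In Dudley's integral we use this estimate for $\epsilon<1/(nL)$ and the first covering bound for larger $\epsilon$. The two parts are at most $C\sqrt{d\ln(nL)}$ and $C\sqrt{dL}\ln^{5/2}(ndL)$, respectively.
\end{proof}

\end{document}
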